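\documentclass[11pt,a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tcolorbox}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf Heterogeneous Facility Location with Known Positions:\\ A Tight Deterministic Bound for Many Facilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing one out of $m$ facilities and locating it in $[0,1]$, when the positions of the agents are public and their approval preferences are private. Building the most approved facility at the midpoint is strategyproof and approximates the optimal social welfare within a factor of $2$, without using the positions at all. Whether a deterministic strategyproof mechanism can use them to do better has been an open question. We prove that with many facilities it cannot: for every $\varepsilon>0$ and all sufficiently large $m$, no such mechanism has approximation ratio $2-\varepsilon$. The proof makes no further assumption about the mechanism, and extends to every concave, strictly decreasing, nonnegative utility function of the distance. We also show two ways to get below $2$. For two facilities, when every agent approves at least one, we give a deterministic mechanism with ratio at most $19/11$. For any number of facilities, we give a randomized mechanism with ratio $10/7$.
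\end{abstract}

\section{Introduction}\label{sec:intro}

Facility location has served as the main testing ground for \emph{approximate mechanism design without money} since the work of \citet{PT13}. In its heterogeneous variants, the facilities offer different services, and an agent benefits only from those she is interested in. \citet{DFV} added \emph{limited resources} to this picture. The planner can afford only one of the available facilities, and must decide both \emph{what} to build and \emph{where}. They showed that a very crude rule, the \emph{Middle mechanism}, always obtains half of the optimal social welfare. It holds an approval vote and builds the winner at the center of the line segment. They also showed that no deterministic strategyproof mechanism does better if the agents can lie about their positions.

A municipality, however, usually knows where its residents live, and only has to ask what they want. One would expect this knowledge to be valuable, since the midpoint is a poor choice for a facility whose supporters are all known to live at one end. For this \emph{known-positions} setting, \citet{DFV} proved a lower bound of $13/11$ and asked whether any deterministic mechanism improves on the Middle mechanism. They posed the question for two facilities, and also singled out this setting as open for more facilities. We show that the answer is positive for two facilities and negative for mechanisms that must handle any number of them.

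\subsection{Our setting}

There are $m\ge 2$ facilities, exactly one of which is to be built in $[0,1]$. Each agent has a public position and privately approves a nonempty set of facilities. If she approves the facility that is built, her utility is one minus her distance from it. Otherwise, it is zero. We look for \emph{strategyproof} mechanisms, under which no agent gains by misreporting her approvals. We evaluate them by their \emph{approximation ratio} for the social welfare. Table~\ref{table:results} summarizes the bounds.

\begin{table}[t]
\centering
\begin{tabular}{l||c|c||c|c}
 & \multicolumn{2}{c||}{Deterministic} & \multicolumn{2}{c}{Randomized}\\
 & Previous & This paper & Previous & This paper\\ \hline
Two facilities & $[13/11,\,2]$ & $[13/11,\,\mathbf{19/11}]$ & $(1,\,3/2]$ & $(1,\,\mathbf{10/7}]$\\ \hline
Supremum over $m$ & $[13/11,\,2]$ & $\mathbf{2}$ & $(1,\,2]$ & $(1,\,\mathbf{10/7}]$
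\end{tabular}
\caption{The best approximation ratio of strategyproof mechanisms that build one facility when positions are known. New bounds are in bold. The previous bounds are those of \citet{DFV}.}
\label{table:results}
\end{table}

\subsection{Discussion of our results}

Our main result is that the best ratio of a deterministic strategyproof mechanism tends to $2$ as $m$ grows (Theorem~\ref{thm:main}). Thus, in the worst case over $m$, a deterministic mechanism gains nothing from knowing every position. We do not assume anonymity, neutrality, non-bossiness or computational efficiency.

The difficulty comes from the agents who do not approve the chosen facility. They have zero utility wherever it is built, so a strategyproof mechanism can use their reports as signals for moving it. This makes it hard to compare the locations chosen for two different sets of supporters. We get around the problem by removing supporters in two steps. First, an agent narrows her report to the current winner. As she still approves the outcome, strategyproofness controls the location. Then a large group of other agents abandons that facility, and the approximation guarantee forces the mechanism to follow them. The first agent is left with a losing facility, and the location has not improved for the group. Repeating this shows that a mechanism with ratio below $2$ must give two neighboring groups their best attainable distances \emph{simultaneously}. This turns out to be incompatible with serving both ends of the segment.

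We then show that the barrier disappears if there are only two facilities, or if randomization is allowed. For $m=2$, we give a deterministic group-strategyproof mechanism with ratio at most $19/11$ (Theorem~\ref{thm:two}). For every $m$, we give a universally group-strategyproof mechanism with ratio $10/7$ (Theorem~\ref{thm:rand}).

Finally, we extend the lower bound in two directions, again for large $m$. Suppose that the utility at distance $d$ is $\varphi(d)$, where $\varphi$ is continuous, nonnegative and strictly decreasing, with $\varphi(0)=1$ and $\varphi(1/2)\ge1/2$. Then the ratio $1/\varphi(1/2)$ of the Middle mechanism is asymptotically optimal among deterministic strategyproof mechanisms (Theorem~\ref{thm:phi}). The bound of $2$ also holds in the model with candidate locations (Theorem~\ref{thm:cand}).

\subsection{Related Work}

The work closest to ours, besides that of \citet{DFV}, is by \citet{KV25}. They require the chosen facility to be built at one of a given set of candidate locations. For known positions and any number of facilities, they give a deterministic mechanism with ratio about $2.325$ and a deterministic lower bound of $3/2$. Theorem~\ref{thm:cand} raises the latter to $2$ as $m$ grows. Their mechanism holds a vote at one or two locations, with each agent voting only at the location closer to her. Both of our positive results use this voting rule; what is new there is the choice of locations and the analysis. \citet{FL24} study limited resources with fractional preferences.

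In most other heterogeneous models, all facilities are built. Examples include the models of \citet{FS15}, \citet{SV16}, \citet{AD18} and \citet{Chen20}, several of which assume known positions; see \citet{survey} for a survey and \citet{KV26} for recent results. In our lower bound, agents at almost the same position change their reports one after another. This step adapts the partial group-strategyproofness argument of \citet{Lu10}.

\section{Preliminaries}\label{sec:prelims}

Let $N$ be a set of $n$ \emph{agents} and let $[m]$ be the set of \emph{facilities}. Agent $i$ has a public \emph{position} $x_i\in[0,1]$ and a private, nonempty set $A_i\subseteq[m]$ of facilities that she \emph{approves}. We call $\mathbf A=(A_i)_{i\in N}$ a \emph{profile} and $I=(\mathbf x,\mathbf A)$ an \emph{instance}. An \emph{outcome} $(j,y)$ consists of a facility $j\in[m]$ and a location $y\in[0,1]$. The \emph{utility} of agent $i$ and the \emph{social welfare} are
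\[
u_i(j,y|I)=\begin{cases}1-|x_i-y|&\text{if } j\in A_i,\\ 0&\text{otherwise,}\end{cases}
\qquad\qquad
W(j,y|I)=\sum_{i\in N}u_i(j,y|I).
\]
We write $W^*(I)=\max_{(j,y)}W(j,y|I)$, and omit $I$ when it is clear.

A deterministic \emph{mechanism} $M$ maps instances to outcomes. Its \emph{approximation ratio} is $\sup_I W^*(I)/W(M(I)|I)$. It is \emph{strategyproof} if $u_i(M(I)|I)\ge u_i(M(I')|I)$ whenever $I'$ differs from $I$ only in the set approved by agent $i$. It is \emph{group-strategyproof} if no coalition has a joint misreport of its approvals that makes all of its members strictly better off. The ratio of a randomized mechanism is defined through its expected welfare. Such a mechanism is \emph{universally group-strategyproof} if it is a lottery over deterministic group-strategyproof mechanisms.

The Middle mechanism of \citet{DFV} builds a most approved facility at $1/2$, with a fixed tie-breaking order. It is group-strategyproof. Its ratio is at most $2$ for every $m$, because each supporter of the chosen facility has utility at least $1/2$, and no facility has more supporters.

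Among our results, only Theorem~\ref{thm:two} relies on the sets $A_i$ being nonempty.

\section{Deterministic mechanisms for many facilities}\label{sec:lower}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
For every $\rho\in[1,2)$ there is an $m_0$ such that, for all $m\ge m_0$, no deterministic strategyproof mechanism for $m$ facilities and known positions has approximation ratio at most $\rho$.
\end{theorem}

The whole proof uses a single vector of positions. Let
\[
g=\left\lceil\frac{8}{2-\rho}\right\rceil,\qquad \eta=\frac1g,\qquad \delta=\frac{\eta^2}{2},\qquad L=\frac{g+1}{\delta}=2g^2(g+1),
\]
so that $g\ge8$ and $\rho\le 2-8\eta$. Consider the grid $\Gamma=\{0,\eta,2\eta,\dots,1\}$. We call its points other than $0$ and $1$ \emph{interior}.

For every \emph{level} $\ell\in\{0,\dots,L\}$ and every $p\in\Gamma$, there is a group $S_{\ell,p}$ of $s_\ell=(4g^2)^{\ell+1}$ agents. Let $K_\ell$ be the set of all agents of levels at most $\ell$, so that $N=K_L$. Since $|K_\ell|\le 2gs_\ell$, each group is much larger than all lower levels together:
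\begin{equation}\label{eq:levels}
|K_\ell|+2\le\eta\, s_{\ell+1}.
\end{equation}
Let $\gamma=\delta/(2n^2)$. We position the agents of $S_{\ell,p}$ within distance $\gamma$ of $p$, so that all $n$ positions are distinct and lie in the open interval $(0,1)$. In particular, an agent who approves the chosen facility always has positive utility.

We set $m_0=2n$. We designate $n$ facilities as \emph{common}, and reserve a further \emph{personal} facility for each agent. In every profile below, each agent approves either a nonempty set of common facilities or only her personal facility.

From now on, suppose that $M$ is a deterministic strategyproof mechanism with ratio at most $\rho$. We will reach a contradiction in three steps:
\begin{itemize}
\item We determine how a supporter of the chosen facility can affect its location (Lemmas~\ref{lem:away} and~\ref{lem:trim}).
\item We collect what we need from the approximation guarantee (Lemma~\ref{lem:approx}).
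\item We show that each of two large neighboring groups is guaranteed a location almost as close as any that a set of lower-level agents can guarantee (Lemma~\ref{lem:key}).
\end{itemize}

\begin{lemma}\label{lem:away}
Suppose that agent $i$ changes her report from $A_i$ to another set, and the outcome changes from $(j,y)$ to $(j',y')$. If $j,j'\in A_i$, then $|x_i-y|\le|x_i-y'|$.
\end{lemma}

\begin{proof}
Otherwise, the change is a profitable misreport when her true preference is $A_i$.
\end{proof}

An agent who narrows her report, but keeps the chosen facility in it, cannot change her distance from the location. She might still reflect the location about her position. The next lemma shows that, among any two agents, at least one does not.

\begin{lemma}\label{lem:trim}
Consider a profile with outcome $(j,y)$, two distinct agents $i$ and $k$, and a set $B$ with $j\in B\subseteq A_i\cap A_k$. For at least one of the two agents, changing only her report to $B$ leads to an outcome $(j',y)$ with $j'\in B$.
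\end{lemma}

\begin{proof}
Let $(j_i,y_i)$ be the outcome after $i$ changes her report to $B$. If her true preference is $B$, she can obtain utility $1-|x_i-y|>0$ by reporting $A_i$. Hence $j_i\in B$ and $|x_i-y_i|\le|x_i-y|$. Lemma~\ref{lem:away} gives the reverse inequality, so $y_i\in\{y,\,2x_i-y\}$. The same holds for the outcome $(j_k,y_k)$ after $k$ changes her report to $B$.

Suppose that $y_i\ne y$ and $y_k\ne y$. Then $\alpha=x_i-y$ and $\beta=x_k-y$ are nonzero, $y_i=y+2\alpha$ and $y_k=y+2\beta$. Also $\alpha\ne\beta$, since positions are distinct. Let $z$ be the location when both agents report $B$. Applying the first paragraph to the second change, in each of the two orders, gives
\[
z-y\in\{2\alpha,\ 2\beta-2\alpha\}\cap\{2\beta,\ 2\alpha-2\beta\}.
\]
These sets are disjoint when $\alpha$ and $\beta$ are distinct and nonzero, a contradiction.
\end{proof}

We now define the profiles that we compare. Let $T\subseteq N$ with $|T|\ge8$. A profile is a \emph{$T$-profile} if there is a set $B$ of at least $|T|$ facilities, called the \emph{pool}, such that
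\begin{itemize}
\item each facility in $B$ is approved by exactly the agents of $T$, and
\item each other facility is approved by at most two agents.
\end{itemize}
Such profiles exist: let the agents of $T$ approve all common facilities, and everyone else her personal facility.

Let $Y(T)$ be the set of all locations that $M$ chooses in $T^+$-profiles, where $T^+$ ranges over $T$ and the sets obtained by adding one agent to $T$. The extra agent accounts for the exception in Lemma~\ref{lem:trim}. The set $Y(T)$ is finite and nonempty. For $p\in\Gamma$, define
\[
r(p,T)=\max_{y\in Y(T)}|p-y|.
\]
This is the distance from $p$ that $T$ guarantees, however the other approvals are scattered. Finally, for $\ell<L$ and an interior point $q$, let
\[
T_{\ell,q}=K_\ell\cup S_{\ell+1,q-\eta}\cup S_{\ell+1,q+\eta}.
\]
The approximation guarantee enters the proof only through the following lemma.

\begin{lemma}\label{lem:approx}
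The mechanism $M$ has the following properties.
\begin{enumerate}
\item[(a)] In every $T$-profile, $M$ chooses a facility from the pool.
\item[(b)] Let $S$ be one of $S_{\ell+1,q-\eta}$ and $S_{\ell+1,q+\eta}$, and let $U\subseteq N\setminus S$ contain at most one agent outside $T_{\ell,q}$. In any profile where some facility is approved by all agents of $S\cup U$, the facility chosen by $M$ is approved by more than $|U|+1$ agents.
\item[(c)] Both $r(0,S_{0,0})$ and $r(1,S_{0,1})$ are smaller than $1/2-\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a pool facility located at $1/2$ has welfare at least $|T|/2\ge4$. A facility outside the pool has welfare at most $2$, and $\rho<2$.

For (b), let $s=s_{\ell+1}$, and let $t\le s$ be the number of agents of $U$ in the other of the two groups. The agents of both groups are within distance $2\eta$ of $q$, so $W^*\ge(1-2\eta)(s+t)$. By~\eqref{eq:levels}, we have $|U|+1\le t+|K_\ell|+2\le t+\eta s$. Choosing a facility with at most $|U|+1$ supporters would therefore give a ratio of at least
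\[
(1-2\eta)\,\frac{s+t}{t+\eta s}\ \ge\ \frac{2(1-2\eta)}{1+\eta}\ >\ 2-6\eta\ >\ \rho,
\]
where the first inequality holds because the fraction decreases in $t$.

For (c), the two claims are symmetric, so consider a profile that contributes a location $y$ to $Y(S_{0,0})$. By (a), the chosen facility is approved by $S_{0,0}$ and at most one other agent. If $y\ge1/2-\eta$, the welfare is at most $s_0(1/2+\eta+\gamma)+1\le s_0(1+3\eta)/2$. Locating the same facility at $0$ gives at least $s_0(1-\eta)$. The ratio would be at least $2(1-\eta)/(1+3\eta)>2-8\eta\ge\rho$.
\end{proof}

The next lemma is the core of the argument.

\begin{lemma}\label{lem:key}
Let $\ell<L$, let $q$ be an interior point, and let $p\in\{q-\eta,q+\eta\}$. For every $T_0\subseteq K_\ell$ with $|T_0|\ge8$,
\[
r(p,T_{\ell,q})\le r(p,T_0)+\delta.
\]
\end{lemma}

\begin{proof}
Let $S=S_{\ell+1,p}$. Take any $T^+$-profile, where $T^+$ is $T_{\ell,q}$ with at most one agent added. Let $B_0$ be its pool and let $y$ be the location chosen by $M$. We change one report at a time until we reach a profile whose location belongs to $Y(T_0)$. Each change will either preserve the location, or be a change by an agent of $S$ to which Lemma~\ref{lem:away} applies.

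\medskip\noindent\emph{Phase 1: removing supporters outside $S\cup T_0$.}
We maintain a set of agents $U$ with $T_0\subseteq U\subseteq T^+\setminus S$, and a set of facilities $B\subseteq B_0$ with $|B|\ge|S\cup U|$, such that
\begin{enumerate}
\item[(i)] each facility in $B$ is approved by exactly the agents of $S\cup U$;
\item[(ii)] each facility in $B_0\setminus B$ is approved by at most one agent outside $U$;
\item[(iii)] each facility outside $B_0$ is approved by at most two agents.
\end{enumerate}
These hold initially with $U=T^+\setminus S$ and $B=B_0$. Whenever they hold, every facility outside $B$ has at most $|U|+1$ supporters, so $M$ chooses a facility in $B$ by Lemma~\ref{lem:approx}(b).

While $|U\setminus T_0|\ge2$, we perform the following round. Let $a\in B$ be the chosen facility. By Lemma~\ref{lem:trim}, applied to the set $\{a\}$, some agent $i\in U\setminus T_0$ can change her report to $\{a\}$ without changing the outcome. We make this change and put $U'=U\setminus\{i\}$. Then the agents of $S$ delete $a$ from their reports, one after another.

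Before and after each deletion, the facilities in the nonempty set $B\setminus\{a\}$ are approved by all agents of $S\cup U'$, and each facility outside $B$ has at most $|U'|+1$ supporters. By Lemma~\ref{lem:approx}(b), applied to $U'$, the chosen facility stays in $B$ throughout. Each agent of $S$ approves all of $B$ just before her deletion, so Lemma~\ref{lem:away} applies to it.

At the end of the round, $a$ is approved by exactly the agents of $U'\cup\{i\}$. Hence all the invariants hold for $U'$ and $B\setminus\{a\}$, which become the new $U$ and $B$. When the phase ends, $U$ consists of $T_0$ and at most one other agent.

\medskip\noindent\emph{Phase 2: withdrawing from the discarded facilities.}
The chosen facility is in $B$, and every agent of $U$ approves all of $B$. By repeated use of Lemma~\ref{lem:trim}, all but one of the agents of $U$ can change their reports to $B$, in a suitable order, while the location stays the same and the chosen facility stays in $B$. By (ii), each facility in $B_0\setminus B$ now has at most two supporters. Together with (i) and (iii), this shows that we have an $(S\cup U)$-profile with pool $B$.

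\medskip\noindent\emph{Phase 3: removing $S$.}
The agents of $S$ switch to their personal facilities, one after another. Every profile along the way is a $T'$-profile with pool $B$, for some $T'$ with $U\subseteq T'\subseteq S\cup U$. By Lemma~\ref{lem:approx}(a), the chosen facility is always in $B$, so Lemma~\ref{lem:away} applies to every switch. The last profile is a $U$-profile, and so its location $y'$ belongs to $Y(T_0)$.

\medskip
A change by an agent of $S$ does not bring the location closer to her. As she is within distance $\gamma$ of $p$, it reduces the distance between the location and $p$ by at most $2\gamma$. Phase~1 has fewer than $n$ rounds, so there are at most $n^2$ such changes in total. All other changes preserve the location. Therefore,
\[
|p-y|\le|p-y'|+2\gamma n^2\le r(p,T_0)+\delta.
\]
Since $y$ was an arbitrary element of $Y(T_{\ell,q})$, the lemma follows.
\end{proof}

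It remains to apply Lemma~\ref{lem:key} at a level where further agents barely improve the distances that can be guaranteed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each level $\ell$ and each $p\in\Gamma$, let
\[
f_\ell(p)=\min\{r(p,T): T\subseteq K_\ell,\ |T|\ge8\}.
\]
These values lie in $[0,1]$ and do not increase with $\ell$. The sum $\sum_{p\in\Gamma}f_\ell(p)$ thus decreases by at most $g+1=L\delta$ between levels $0$ and $L$. So there is an $\ell<L$ with $f_{\ell+1}(p)\ge f_\ell(p)-\delta$ for all $p\in\Gamma$. Fix this level and write $f=f_\ell$.

Let $q$ be an interior point. Since $T_{\ell,q}\subseteq K_{\ell+1}$, some $y\in Y(T_{\ell,q})$ satisfies $|q-y|\ge f_{\ell+1}(q)\ge f(q)-\delta$. One of the two neighbors $p\in\{q-\eta,q+\eta\}$ has $|p-y|=|q-y|+\eta$. By Lemma~\ref{lem:key}, with a set $T_0$ that attains $f(p)$, we have $|p-y|\le f(p)+\delta$. As $\eta-2\delta=\eta(1-\eta)$, we obtain
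\begin{equation}\label{eq:slope}
\max\{f(q-\eta),\,f(q+\eta)\}\ \ge\ f(q)+\eta(1-\eta)\qquad\text{for every interior }q.
\end{equation}

Call an interior point $q$ \emph{rising} if $f(q+\eta)\ge f(q)+\eta(1-\eta)$. If $q$ is rising and $q+\eta$ is interior, then $q+\eta$ is rising too, by~\eqref{eq:slope} and because $f(q)<f(q+\eta)$. The rising points are therefore the last $b$ interior points, for some $0\le b\le g-1$. By~\eqref{eq:slope}, each of the first $g-1-b$ interior points satisfies $f(q-\eta)\ge f(q)+\eta(1-\eta)$. Summing these inequalities and using $f\ge0$ gives $f(1)\ge b\,\eta(1-\eta)$ and $f(0)\ge(g-1-b)\,\eta(1-\eta)$. Hence
\[
f(0)+f(1)\ge(g-1)\,\eta(1-\eta)=(1-\eta)^2>1-2\eta.
\]
But $S_{0,0}$ and $S_{0,1}$ are subsets of $K_\ell$, so Lemma~\ref{lem:approx}(c) gives $f(0)+f(1)<1-2\eta$. This is a contradiction.
\end{proof}

The construction has $m_0=2^{O(g^3\log g)}$. In terms of $m$, the lower bound is therefore $2-O\big((\log\log m/\log m)^{1/3}\big)$.

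\section{Deterministic mechanisms for two facilities}\label{sec:two}

The lower bound hides most of the agents by scattering their approvals over many facilities. With two facilities this is impossible, since one of them is approved by at least half of the agents. The positions then say enough to choose good locations before any preference is reported.

Our mechanisms use the following rule, whose parameter is a finite set $Z\subseteq[0,1]$ of \emph{sites}. For one or two sites, which is all we need, it is the rule that \citet{KV25} use and show to be strategyproof.

\medskip
\begin{tcolorbox}[title=Vote on the sites $Z$]
\begin{enumerate}
\item Assign each agent to her closest site in $Z$, breaking ties to the left.
\item For $j\in[m]$ and $z\in Z$, let the score $\sigma(j,z)$ be the sum of $1-|x_i-z|$ over the agents $i$ who are assigned to $z$ and approve $j$.
\item Output a pair $(j,z)$ of maximum score, breaking ties by a fixed order.
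\end{enumerate}
\end{tcolorbox}

The welfare of the output is at least its score. If there is a single site, the two are equal.

\begin{lemma}\label{lem:vote}
If $Z$ depends only on the positions, the vote on $Z$ is group-strategyproof.
\end{lemma}

\begin{proof}
Suppose that a coalition changes the outcome from $(j,z)$ to $(j',z')$, and that all of its members strictly gain. Every member truly approves $j'$, so the misreport does not increase $\sigma(j',z')$. An agent who is assigned to $z$ and approves $j$ already has the highest utility available on $Z$, so she is not a member. Hence the misreport does not decrease $\sigma(j,z)$. The pair $(j,z)$ then still beats $(j',z')$, a contradiction.
\end{proof}

We vote on the two ends of the segment when the population is concentrated near them, and on the mean position otherwise.

\medskip
\begin{tcolorbox}[title=Mean-or-Ends mechanism]
\begin{enumerate}
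\item Compute $\mu=\frac1n\sum_{i}x_i$ and $E=\frac1n\sum_{i}\min\{x_i,1-x_i\}$.
\item If $E\ge1/12$, vote on $\{\mu\}$. Otherwise, vote on $\{0,1\}$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:two}
Suppose that the positions are known, there are two facilities, and every agent approves at least one of them. Then the Mean-or-Ends mechanism is group-strategyproof and has approximation ratio at most $19/11$.
\end{theorem}

\begin{proof}
Group-strategyproofness follows from Lemma~\ref{lem:vote}. Let $(o,y)$ be an optimal outcome and let $\sigma^*$ be the winning score. It suffices to bound $W^*/\sigma^*$ in each of the two cases.

\medskip\noindent\emph{Case 1: $E\ge1/12$.}
Let $D=\frac1n\sum_i|x_i-\mu|$. The agents on each side of the mean have total distance $nD/2$ from it. Moving facility $o$ from $\mu$ to $y$ helps only agents on one side, and helps each of them by at most her distance from $\mu$. Hence $W^*\le\sigma^*+nD/2$. Every agent contributes to at least one of the two scores, so $\sigma^*\ge n(1-D)/2$. It follows that $W^*/\sigma^*\le1/(1-D)$.

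To bound $D$, let $\pi$ be the fraction of agents with $x_i\le\mu$, and let
\[
a=\frac1n\sum_{i:\,x_i\le\mu}(1-x_i),\qquad b=\frac1n\sum_{i:\,x_i>\mu}x_i.
\]
Then $a\le\pi$, $b\le1-\pi$, $a+b\le1-E$ and $\mu=\pi-a+b$. Therefore,
\[
\frac D2=\pi\mu-(\pi-a)=ab-(\pi-a)(1-\pi-b)\le ab\le\frac{(1-E)^2}{4}.
\]
So $D\le121/288$, and the ratio is at most $288/167<19/11$.

\medskip\noindent\emph{Case 2: $E<1/12$.}
Let $e_i=\min\{x_i,1-x_i\}$. Agent $i$ contributes $1-e_i$ to at least one of the four scores, so $\sigma^*\ge n(1-E)/4$. If she is assigned to $0$, then
\[
1-|x_i-y|\le1-y+e_i\le(1-y)(1-e_i)+2e_i.
\]
If she is assigned to $1$, then similarly $1-|x_i-y|\le y(1-e_i)+2e_i$. Summing over the agents who approve $o$ gives
\[
W^*\le(1-y)\,\sigma(o,0)+y\,\sigma(o,1)+2nE\le\sigma^*+2nE.
\]
The ratio is thus at most $1+8E/(1-E)<19/11$.
\end{proof}

\section{Randomized mechanisms}\label{sec:rand}

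We return to an arbitrary number of facilities. The vote on $\{1/2\}$ does badly when the supporters of the optimal facility are close to one end, and this is when the vote on $\{0,1\}$ does well. A lottery with fixed probabilities combines the two without creating incentives to misreport.

\medskip
\begin{tcolorbox}[title=Middle-or-Ends mechanism]
\begin{enumerate}
\item With probability $3/5$, vote on $\{1/2\}$.
\item With the remaining probability $2/5$, vote on $\{0,1\}$.
\end{enumerate}
\end{tcolorbox}

\begin{theorem}\label{thm:rand}
For known positions and every $m\ge2$, the Middle-or-Ends mechanism is universally group-strategyproof and has approximation ratio $10/7$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:vote}. Let $(o,y)$ be an optimal outcome. The argument below does not depend on which end an agent at $1/2$ is assigned to, so by symmetry we may assume that $y\le1/2$. Put $\lambda=\min\{1,\,3/2-2y\}\in[1/2,1]$, and let $\sigma$ denote the scores in the vote on $\{0,1\}$. The expected welfare is at least
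\[
\frac35\,W(o,1/2)+\frac25\Big(\lambda\,\sigma(o,0)+(1-\lambda)\,\sigma(o,1)\Big).
\]
Consider an agent at $x$ who approves $o$, and let $h(x)$ be ten times her contribution to this expression. It suffices to show that $h(x)\ge7(1-|x-y|)$.
\begin{itemize}
\item If she is assigned to $0$, then $x\le1/2$ and $h(x)=6(1/2+x)+4\lambda(1-x)$. This function has slope between $2$ and $4$, so it is enough to check that $h(y)\ge7$. Indeed, $h(y)=7+2y$ if $y\le1/4$, and $h(y)=7+8(y-1/2)^2$ otherwise.
\item If she is assigned to $1$, then $x\ge1/2$ and $h(x)=6(3/2-x)+4(1-\lambda)x$. This function has slope at least $-6$, while $7(1-|x-y|)$ has slope $-7$ on $[1/2,1]$. So it is enough to check $x=1/2$, where $h(1/2)=6+2(1-\lambda)\ge5+4y\ge7(1/2+y)$.
\end{itemize}
The expected welfare is therefore at least $\frac7{10}W^*$. Equality holds when all agents are at $0$ and approve the same facility.
\end{proof}

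\section{Extensions of the lower bound}\label{sec:ext}

The proof of Theorem~\ref{thm:main} uses little about the form of the utilities. Suppose that an agent who approves the chosen facility has utility $\varphi(|x_i-y|)$, where $\varphi:[0,1]\to[0,1]$ is continuous and strictly decreasing, with $\varphi(0)=1$ and $\varphi(1/2)\ge1/2$. The last condition is automatic if $\varphi$ is concave.

\begin{theorem}\label{thm:phi}
For every such $\varphi$, the Middle mechanism has approximation ratio at most $1/\varphi(1/2)$. For every $\rho<1/\varphi(1/2)$ and all sufficiently large $m$, no deterministic strategyproof mechanism for known positions has ratio at most $\rho$.
\end{theorem}

\begin{proof}
The upper bound holds because every supporter of a most approved facility receives utility at least $\varphi(1/2)$.

For the lower bound, note that $\rho<2$, and use the construction of Section~\ref{sec:lower} with a sufficiently large $g\ge8$. Lemmas~\ref{lem:away} and~\ref{lem:trim} remain valid, since $\varphi$ is strictly decreasing and positive on $[0,1)$. Part (a) of Lemma~\ref{lem:approx} holds because $\varphi(1/2)\ge1/2$. In the proofs of parts (b) and (c), a violation now gives a ratio of at least
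\[
\frac{2\varphi(2\eta)}{1+\eta}\qquad\text{and}\qquad\frac{\varphi(\eta)}{\varphi(1/2-2\eta)+\eta},
\]
respectively. As $\eta\to0$, these tend to $2$ and $1/\varphi(1/2)$, so both exceed $\rho$ for large $g$. The rest of the proof uses the mechanism only through these three lemmas.
\end{proof}

Continuity was needed only at $0$ and $1/2$, where every concave decreasing function is continuous from the left or is bounded away from its value only if it fails to be concave or decreasing. More precisely, such a function is continuous on $[0,1)$. After scaling, the theorem therefore covers every concave, strictly decreasing, nonnegative $\varphi$.

Next, consider the model of \citet{KV25}. The utilities are linear as before, but each instance specifies a set of candidate locations, to which both the mechanism and the optimum are restricted.

\begin{theorem}\label{thm:cand}
For every $\rho<2$ and all sufficiently large $m$, no deterministic strategyproof mechanism for candidate locations and known positions has approximation ratio at most $\rho$.
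\end{theorem}

\begin{proof}
Use the construction of Section~\ref{sec:lower} with the candidate set $\Gamma\cup\{1/2\}$. Every lower bound on the optimal welfare in Lemma~\ref{lem:approx} is obtained at a location in this set, so the proof applies unchanged.
\end{proof}

\section{Conclusion and open problems}

With known positions, the best deterministic ratio for building one out of $m$ facilities tends to $2$ as $m$ grows, is at most $19/11$ for $m=2$, and can be reduced to $10/7$ for every $m$ by randomization. We have not determined the best deterministic ratio for any fixed $m$. For two facilities, it lies between $13/11$ and $19/11$. For more facilities, the first question is whether it equals $2$ for some finite $m$ or only approaches it. Our construction needs a very large $m$, and we do not know whether $2$ can be beaten for $m=3$, or for $m=2$ when agents may approve nothing. The best randomized ratio is also open.

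Another direction is to build $k\ge2$ facilities. Our removal argument relies on the mechanism having to drop a facility that has lost half of its supporters. With several slots, keeping such a facility costs only a small part of the welfare, so known positions may be more useful there.

\end{document}
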